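\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\LDS}{\mathcal{LDS}}
\newcommand{\Id}{\mathcal{I}_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Energy, speed, and convergence in diagonally stable\\ firing-rate networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov diagonal stability is a basic certificate of monostability in asymmetric neural circuits. Consider the firing-rate network $\dot x=-Dx+\Phi(Wx+u)$ with positive diagonal $D$, constant input $u$, and weakly increasing, non-expansive scalar activations. Betteti, Retnaraj, Davydov, Cort\'es and Bullo showed that it has a globally asymptotically stable equilibrium if $W-D$ is Lyapunov diagonally stable and $WD=DW$. Retnaraj, Betteti, Bullo and Cort\'es later removed commutativity and obtained exponential stability. Both proofs find the equilibrium by a topological argument, and the second also needs a nonsmooth chain rule and a separate extension to arbitrary initial states. We give a proof of the stronger statement that needs none of these steps. Adding one small linear term to both the activation and the dissipation leaves the dynamics unchanged, but turns a known gap function into a continuously differentiable energy that is comparable to $\|\dot x\|^2$ on the whole state space. One completion of a square shows that this energy decays exponentially, and the equilibrium is the limit of any trajectory.
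\end{abstract}

\section*{Introduction}

Energy functions explain why recurrent networks with symmetric synapses come to rest \citep{CG,Hop}. Circuits of excitatory and inhibitory (E-I) neurons are not symmetric, and their convergence needs a different explanation. For networks of Hopfield type, \citet{FT} found one in Lyapunov diagonal stability ($\LDS$), which asks that dissipation dominate the synaptic interaction in some diagonally weighted inner product. In the firing-rate model
\begin{equation}\label{eq:FR}
  \dot x=F(x):=-Dx+\Phi(Wx+u),
\end{equation}
the activation $\Phi$ acts after the synaptic matrix $W$. When the diagonal dissipation matrix $D\succ0$ does not commute with $W$, the Hopfield argument does not carry over.

The central stability result of \citet{BRDCB} is their theorem on global convergence for $\LDS$ networks (Theorem~3 of their supporting information). It assumes that $W-D\in\LDS$, that $WD=DW$, and that each scalar activation is weakly increasing and non-expansive. It concludes that, for every constant input, \eqref{eq:FR} has a unique equilibrium, which is globally asymptotically stable. The equilibrium is obtained from results on $\mathcal P$-matrices, Clarke's inverse function theorem and a global inversion theorem. A Lur'e--Postnikov function centered at that equilibrium then gives convergence. The same paper conjectures that commutativity can be dropped.

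After a study of two limiting regimes \citep{RBDBC}, the conjecture was proved by \citet{RBBC}, with exponential stability on all of $\real^N$. They also trace the question, and exponential stability in the commuting case, to \citet{HW}; we rely on their account of that paper. Their Lyapunov function is a Fenchel--Young gap, built from preimages of $Dx$ under $\Phi$. For a saturating activation these preimages may be absent or non-unique, and much of their proof deals with these two possibilities. Existence of the equilibrium is established separately, by invariance of domain.

Here we prove the theorem of \citet{BRDCB} in the strengthened form of \citet{RBBC}. The statement is thus known, and our contribution is a simpler proof. We rewrite \eqref{eq:FR} exactly so that the activation becomes invertible, and only then form the gap. One differential inequality then yields the existence of an equilibrium and convergence from every initial state. The complete proof is Section~\ref{sec:proof} of the supporting information (SI). It uses only calculus and the existence of solutions of Lipschitz differential equations.

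\section*{An energy that measures speed}

\subsection*{A small slope makes every activation invertible}

Let $z=Wx+u$ be the total input and fix a small $\eps>0$. Adding and subtracting $\eps z$ in \eqref{eq:FR} gives
\begin{equation}\label{eq:split}
  \dot x=\Psi(z)-y,\qquad \Psi(z):=\Phi(z)+\eps z,\qquad y:=Dx+\eps z .
\end{equation}
This is the original network, so no limit $\eps\to0$ is needed. Each component $\psi_i$ of $\Psi$ has slopes between $\eps$ and $1+\eps$, and is therefore a bijection of the real line.

Neuron $i$ has zero velocity exactly when the point $(z_i,y_i)$ lies on the graph of $\psi_i$. We take as its energy the area of the curved triangle between that point and the graph (Fig.~\ref{fig:area}). Because the slopes are bounded above and below, this area is comparable to $\dot x_i^2$. The network energy $V$ is the sum of the areas, weighted by the $\LDS$ certificate.

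\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
  \fill[blue!12] (0,0)--(2,0.4)--(3,1.6)--(5,2)--(5,0)--cycle;
  \fill[blue!35] (4,0)--(5,2)--(5,0)--cycle;
  \draw[dashed] (0,0) rectangle (5,2);
  \draw[thick] (-1,-0.2)--(2,0.4)--(3,1.6)--(6,2.2) node[right] {$\psi$};
  \fill (5,0) circle (1.5pt) node[below right] {$(z,y)$};
  \fill (0,0) circle (1.5pt);
  \node[below] at (0,-0.15) {$(\psi^{-1}(y),y)$};
  \node[below] at (2.5,0) {$r$};
  \node[right] at (5,1) {$v$};
\end{tikzpicture}
\caption{\textbf{The energy of one neuron.} The energy is the whole shaded area, and its height $v$ is the velocity of the neuron. The region contains the dark triangle and lies in the dashed rectangle. The partial derivatives of the area in $z$ and $y$ are $v$ and $-r$.}
\label{fig:area}
\end{figure}

\subsection*{Decaying speed produces the equilibrium}

If $W-D\in\LDS$ and $\eps$ is small, then $\dot V\le-\lambda V$ for some $\lambda>0$. The term $\eps z$ creates one cross term in $\dot V$, and the dissipation absorbs it. The speed therefore decays exponentially, so each trajectory has finite length and converges to a zero of $F$. As $V$ is defined without reference to an equilibrium, none has to be found in advance. Table~\ref{tab:compare} lists the steps that this removes.

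\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.3cm}p{3.9cm}p{4.5cm}p{3.2cm}}
\toprule
 & \citet{BRDCB} & \citet{RBBC} & This proof\\
\midrule
$WD=DW$ & required & not required & not required\\[3pt]
Existence of the equilibrium & $\mathcal P$-matrices, nonsmooth local inversion, global inversion & uniform nonsingularity, invariance of domain & limit of a trajectory\\[3pt]
Lyapunov function & $C^1$, centered at the equilibrium & locally Lipschitz on $D^{-1}\Phi(\real^N)$; needs invariance of this set and an almost-everywhere chain rule & $C^1$ on $\real^N$\\[3pt]
Arbitrary initial states & no extra step & activation modified for each initial error, then a trapping argument & no extra step\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of three proofs of global convergence.}}
\label{tab:compare}
\end{table}

\subsection*{Where the energy comes from}

At $\eps=0$, our $V$ is the Lyapunov function of \citet{RBBC}, and our formula for $\dot V$ reduces to their dissipation identity. They also bound the length of trajectories, after existence has been settled. A gap of this form appears earlier as the kinetic energy of E-I networks in \citet{SRLH}. Related gaps are classical for variational inequalities \citep{Fuk} and for perturbed best response dynamics in games \citep{HH,HS}.

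The aim of making a gap smooth, everywhere finite and comparable to a squared residual is borrowed from the D-gap function \citep{Peng,YTF}. Measuring the velocity instead of the distance to an equilibrium is Krasovskii's method \citep{Kha}. What we add is the use of the splitting \eqref{eq:split} in this gap, together with the observation that $\LDS$ absorbs the resulting cross term.

\section*{Conclusions}

For weakly increasing, non-expansive activations and constant inputs, global convergence of $\LDS$ firing-rate networks follows from an area estimate and the completion of a square. Thresholds, saturation, unbounded activations and unequal dissipation rates require no separate treatment.

Section~\ref{sec:more} of the SI contains two complements, neither of which is used in the main proof. Letting $\eps$ decay in time recovers the exact rate of \citet{RBBC}, so the simplification costs nothing in the exponent. We also apply the theorem to the reciprocal E-I circuits with homogeneous weights studied by \citet{BRDCB}.

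\newpage
\section*{\LARGE Supporting information}

\section{Preliminaries}

\subsection{Hypotheses}

Throughout, $D=\operatorname{diag}(d_1,\dots,d_N)$ with $d_{\min}:=\min_i d_i>0$, $W\in\real^{N\times N}$, and $u\in\real^N$ is constant.

\begin{definition}[\textbf{Lyapunov diagonal stability}]
We write $A\in\LDS$ if $PA+A^\top P\prec0$ for some $P=\operatorname{diag}(p_1,\dots,p_N)\succ0$, called a certificate. Replacing $P$ by $P^{-1}$ gives the equivalent form $AP+PA^\top\prec0$.
\end{definition}

\begin{assumption}[\textbf{Weakly increasing, non-expansive activations}]\label{ass:phi}
$\Phi(z)=(\phi_1(z_1),\dots,\phi_N(z_N))$, where each $\phi_i:\real\to\real$ satisfies $0\le\phi_i(s)-\phi_i(s')\le s-s'$ whenever $s\ge s'$.
\end{assumption}

Under this assumption, for all $s,s'\in\real$,
\begin{equation}\label{eq:firm}
  \bigl(\phi_i(s)-\phi_i(s')\bigr)(s-s')\ \ge\ \bigl(\phi_i(s)-\phi_i(s')\bigr)^2 .
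\end{equation}

\subsection{Notation}

Given a certificate $P$ for $W-D$, we set $\ip{h}{k}=\sum_ip_ih_ik_i$. The symbol $\|\cdot\|$ denotes the corresponding vector norm and its induced matrix norm, and $\Id$ is the identity matrix. The $\LDS$ condition says that
\[
  \mu:=\min_{\|h\|=1}\ip{h}{(D-W)h}>0 .
\]
The vector field $F$ is Lipschitz with constant $L:=\|D\|+\|W\|$. Solutions of \eqref{eq:FR} are therefore unique, continuously differentiable, and defined for all $t\ge0$.

\section{Stability of firing-rate networks}\label{sec:proof}

\subsection{The energy of one neuron}

\begin{lemma}[\textbf{Area between a point and a graph}]\label{lem:area}
Let $\eps>0$, and let all difference quotients of $\psi:\real\to\real$ lie in $[\eps,2]$, so that $\psi$ is an increasing bijection with continuous inverse. For $z,y\in\real$ put
\[
  v=\psi(z)-y,\qquad r=z-\psi^{-1}(y),\qquad
  H_\psi(z,y)=\int_{\psi^{-1}(y)}^{z}\bigl(\psi(s)-y\bigr)\,ds .
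\]
Then $H_\psi\in C^1(\real^2)$, with $\partial_zH_\psi=v$ and $\partial_yH_\psi=-r$, and
\[
  v^2/4\ \le\ H_\psi\ \le\ rv\ \le\ v^2/\eps .
\]
\end{lemma}

\begin{proof}
The definition gives $\partial_zH_\psi=v$. Slicing the same area horizontally gives $H_\psi=\int_y^{\psi(z)}(z-\psi^{-1}(\sigma))\,d\sigma$, so $\partial_yH_\psi=-r$. Both partial derivatives are continuous.

If $r\ge0$, then $\eps r\le v\le2r$. The integrand $\psi(s)-y$ lies in $[0,v]$ on $[z-r,z]$, and is at least $v-2(z-s)$ on the subinterval $[z-v/2,z]$. Integrating gives the bounds. If $r<0$, apply this case to $s\mapsto-\psi(-s)$ at the point $(-z,-y)$.
\end{proof}

\subsection{Global stability}

\begin{theorem}[\textbf{Global convergence under $\LDS$}]\label{thm:main}
Let $D\succ0$ be diagonal, let $W-D\in\LDS$ with certificate $P$, and let Assumption~\ref{ass:phi} hold. Then, for every constant $u\in\real^N$, the network \eqref{eq:FR} has exactly one equilibrium $x^\star$. There are constants $C,c>0$, depending only on $D$, $W$ and $P$, such that
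\[
  \|x(t)-x^\star\|\le Ce^{-ct}\,\|x(0)-x^\star\|\qquad\text{for all }x(0)\in\real^N,\ t\ge0 .
\]
In particular, $x^\star$ is globally asymptotically stable.
\end{theorem}

\begin{proof}
Let $\lambda=\frac12\min\{\mu,d_{\min}\}$ and fix $\eps\in(0,1]$ with $\sqrt\eps\,\|W\|\le2\lambda$. Let $\Psi$ have components $\psi_i(s)=\phi_i(s)+\eps s$. For $x\in\real^N$ put
\[
  z=Wx+u,\qquad y=Dx+\eps z,\qquad r=z-\Psi^{-1}(y),\qquad q=\Phi(z)-\Phi(z-r).
\]
The velocity $v=F(x)$ equals $\Psi(z)-y=\Psi(z)-\Psi(z-r)$. Together with \eqref{eq:firm}, this gives
\begin{equation}\label{eq:vqr}
  v=q+\eps r,\qquad r_iq_i\ge q_i^2\quad\text{for all }i.
\end{equation}
By Lemma~\ref{lem:area}, the energy $V(x)=\sum_ip_iH_{\psi_i}(z_i,y_i)$ is $C^1$ on $\real^N$, and
\begin{equation}\label{eq:sandwich}
  \|v\|^2/4\ \le\ V\ \le\ \ip rv\ \le\ \|v\|^2/\eps .
\end{equation}

\emph{Decay.} Along a solution, $\dot z=Wv$ and $\dot y=Dv+\eps Wv$. Hence
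\begin{equation}\label{eq:Vdot}
  \dot V=\ip v{\dot z}-\ip r{\dot y}=\ip q{Wv}-\ip r{Dv}.
\end{equation}
We use in turn \eqref{eq:sandwich}, then \eqref{eq:vqr} with $d_i-\lambda\ge\lambda$, and then the choice of $\lambda$ and $\eps$:
\begin{align*}
  \dot V+\lambda V
  &\le\ip q{Wv}-\ip r{(D-\lambda\Id)v}\\
  &\le\ip q{(W-D+\lambda\Id)q}+\eps\ip q{Wr}-\eps\lambda\|r\|^2\\
  &\le-\lambda\|q\|^2+2\lambda\sqrt\eps\,\|q\|\,\|r\|-\eps\lambda\|r\|^2
   \ =\ -\lambda\bigl(\|q\|-\sqrt\eps\,\|r\|\bigr)^2\ \le\ 0 .
\end{align*}
Thus $e^{\lambda t}V$ is nonincreasing, and \eqref{eq:sandwich} yields
\begin{equation}\label{eq:speed}
  \|\dot x(t)\|\le\frac2{\sqrt\eps}\,e^{-\lambda t/2}\,\|F(x(0))\| .
\end{equation}

\emph{Existence and convergence.} By \eqref{eq:speed}, $\dot x$ is integrable on $[0,\infty)$. So $x(t)$ has a limit $x^\star$, and $F(x^\star)=\lim_{t\to\infty}\dot x(t)=0$. Consequently $\|F(x(0))\|\le L\|x(0)-x^\star\|$, and integrating \eqref{eq:speed} over $[t,\infty)$ gives
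\[
  \|x(t)-x^\star\|\le\frac{4L}{\lambda\sqrt\eps}\,e^{-\lambda t/2}\,\|x(0)-x^\star\| .
\]

\emph{Uniqueness.} Let $x^\star$ and $x^\star+h$ be equilibria. Then $Dh=\Phi(Wx^\star+u+Wh)-\Phi(Wx^\star+u)$, so \eqref{eq:firm} gives $d_ih_i(Wh)_i\ge d_i^2h_i^2$. Multiplying by $p_i/d_i$ and summing, we find $\ip h{(D-W)h}\le0$. Hence $h=0$, and all trajectories have the same limit.
\end{proof}

\section{Convergence rate and E-I circuits}\label{sec:more}

\subsection{A decaying slope improves the rate}

The constants above were chosen for brevity. The same energy also gives the rate of \citet[Theorem~IV.6]{RBBC}. For this we let $\eps$ decay in time and use their sharper upper bound on the area, which we prove again below.

\begin{proposition}[\textbf{Explicit rate}]\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:main}, one may take
\[
  c=\min\{\mu,\ d_{\min}/2\},\qquad C=2eL\,c^{-2}\sqrt{c^2+\|W\|^2}.
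\]
\end{proposition}

\begin{proof}
Keep the notation of the previous proof, and regard $V$ as a function of $(x,\eps)$. Relations \eqref{eq:vqr}--\eqref{eq:Vdot} hold for each fixed $\eps\in(0,1]$. The area $H_i=H_{\psi_i}(z_i,y_i)$ can be written as
\[
  H_i=\max_{\rho\in\real}\Bigl\{\int_{z_i-\rho}^{z_i}\bigl(\phi_i(s)-d_ix_i\bigr)\,ds-\frac\eps2\rho^2\Bigr\}.
\]
Indeed, the expression in braces equals $\int_{z_i-\rho}^{z_i}(\psi_i(s)-y_i)\,ds$. Its derivative in $\rho$ is continuous in $(\rho,x,\eps)$, strictly decreasing in $\rho$, and zero at $\rho=r_i$. This also shows that $r_i$ is continuous in $(x,\eps)$.

Fix $x$, take two values of $\eps$, and test each maximum with the other maximizer. The difference quotient of $H_i$ then lies between the two values of $-r_i^2/2$. Hence $\partial_\eps V=-\|r\|^2/2$. All partial derivatives of $V$ are continuous in $(x,\eps)$, so $V$ is jointly $C^1$.

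Next, with $a_i=z_i-r_i$,
\begin{equation}\label{eq:sharp}
  H_i=\int_{a_i}^{z_i}\bigl(\phi_i(s)-\phi_i(a_i)\bigr)\,ds+\frac\eps2r_i^2
  \ \le\ r_iq_i-\frac12q_i^2+\frac\eps2r_i^2 .
\end{equation}
For $r_i\ge0$ this holds because the integrand is at most $\min\{s-a_i,q_i\}$ and $0\le q_i\le r_i$. The case $r_i<0$ follows by the reflection used in Lemma~\ref{lem:area}.

Now put $\eps=\eps_0e^{-ct}$ with $\eps_0=c^2/(c^2+\|W\|^2)$. This adds $c\eps\|r\|^2/2$ to \eqref{eq:Vdot}. By \eqref{eq:sharp} and $v=q+\eps r$,
\begin{align*}
  \dot V+2cV\le{}&\Bigl[\ip q{Wq}-\ip r{(D-2c\Id)q}-c\|q\|^2\Bigr]\\
  &+\eps\Bigl[\ip q{Wr}-\ip r{Dr}+\tfrac32c\|r\|^2\Bigr].
\end{align*}
Since $d_i\ge2c$ and $r_iq_i\ge q_i^2$, the first bracket is at most $(c-\mu)\|q\|^2\le0$. By \eqref{eq:vqr} and \eqref{eq:sandwich} we have $\|q\|^2\le\|v\|^2\le4V$, so the second bracket is at most
\[
  \|W\|\,\|q\|\,\|r\|-\frac c2\|r\|^2\le\frac{\|W\|^2}{2c}\|q\|^2\le\frac{2\|W\|^2}{c}\,V .
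\]
As $\eps_0\|W\|^2\le c^2$, we obtain $\dot V\le(-2c+2ce^{-ct})V$, and hence $V(t)\le e^{2-2ct}V(0)$. By \eqref{eq:sandwich},
\[
  \|\dot x(t)\|\le2e\,\eps_0^{-1/2}e^{-ct}\|F(x(0))\|\le2eL\,\eps_0^{-1/2}e^{-ct}\|x(0)-x^\star\| .
\]
Integrating over $[t,\infty)$ proves the claim.
\end{proof}

\subsection{Reciprocal E-I circuits}

Split the neurons into an excitatory set $E$ and an inhibitory set $I$, with dissipation rates $d_E,d_I>0$. For $X\in\{E,I\}$, let $k_X$ be the average of the maximal in-degree and the maximal out-degree of the synaptic graph restricted to $X$, counting self-loops. The degree conditions and the certificate below are those of \citet[Theorem~2]{BRDCB}.

\begin{assumption}[\textbf{Homogeneous, reciprocal synapses}]\label{ass:EI}
There are $w_{EE},w_{EI},w_{IE},w_{II}>0$ such that each nonzero $W_{ij}$ equals $w_{EE}$, $-w_{EI}$, $w_{IE}$ or $-w_{II}$, according as $(i,j)$ lies in $E\times E$, $E\times I$, $I\times E$ or $I\times I$. For $i\in E$ and $j\in I$, $W_{ij}\ne0$ if and only if $W_{ji}\ne0$. For every $j\in I$, $W_{jj}\neq0$.
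\end{assumption}

\begin{corollary}[\textbf{Monostability of reciprocal E-I circuits}]
Let Assumptions~\ref{ass:phi} and~\ref{ass:EI} hold, and suppose that
\[
  d_E>k_Ew_{EE},\qquad d_I>(k_I-2)w_{II}.
\]
Then $W-D\in\LDS$, and for every constant input \eqref{eq:FR} has a unique equilibrium, which is globally exponentially stable.
\end{corollary}

\begin{proof}
Take $p_i=1/w_{EI}$ on $E$ and $p_i=1/w_{IE}$ on $I$. By reciprocity, the terms of $\ip h{Wh}$ that couple $E$ and $I$ cancel in pairs. Keep the inhibitory self-loops, and bound every other remaining term using $|h_ih_j|\le(h_i^2+h_j^2)/2$. This gives
\[
  \ip h{(D-W)h}\ge\frac{d_E-k_Ew_{EE}}{w_{EI}}\sum_{i\in E}h_i^2
  +\frac{d_I+w_{II}-(k_I-1)w_{II}}{w_{IE}}\sum_{i\in I}h_i^2 ,
\]
which is positive for $h\ne0$. Theorem~\ref{thm:main} now applies.
\end{proof}

\end{document}
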